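# How Long Must a Razumikhin Horizon Be? Sharp Bounds for Scalar Delayed or Partially Observed Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

A Lyapunov–Razumikhin function certifies stability of a delay equation by comparing the current state with a window of its past. When such functions are learned, the length of this window, the *horizon*, is left as a hyperparameter. We determine how long it must be for two classes of scalar equations near the stability boundary. Our lower bounds hold for every Lyapunov function, and our upper bounds are achieved by $V(x)=x^2$ with a continuously monitored window.

For $\dot x(t)=-ax(t-1)$, which is stable for $0<a<\pi/2$, horizons 2 and 3 give the classical conditions $a<1$ and $a<3/2$. We prove that the supremum $a_N$ of the gains certified with horizon $N$ satisfies
$$\frac\pi2-a_N=\left(\frac{e\pi^2+o(1)}{8N\log N}\right)^{N/2}.$$
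For equations with $d\ge2$ oscillatory modes, damping of order $\gamma$, and a spectral gap to the other modes, the shortest horizon is $\gamma^{-(d-1)/(d+1)+o(1)}$ for almost all frequencies. This lower bound applies to every continuously differentiable scalar delay model that exactly reproduces the sum of $d$ such oscillators, whatever its delays.

## 1 Introduction

We study how much of the past a stability certificate has to inspect. Given a stable scalar time-delay system
$$\dot x(t)=f(x_t),\qquad x_t(s)=x(t+s),\quad s\in[-r,0],\tag{1}$$
Razumikhin's method asks for a function $V$ such that $V(x(t))$ decreases whenever it is nearly maximal over $[t-H,t]$. The classical choice $H=r$ is conservative. Longer windows exclude more histories, since most of the window must then solve (1).

Schlaginhaufen et al. (2021) turn this idea into a training loss for Neural Delay Differential Equations (NDDEs) and for delayed feedback control. They call the horizon $r_V$ and tune it by hand. A horizon that is too short cannot be repaired by a larger network, while a longer one increases both the cost of the loss and their bound on the transient overshoot. Neural Razumikhin certificates have since been developed for interconnected systems as well (Zhou et al., 2026).

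Extending the window is an old device (Razumikhin, 1956; Barnea, 1969; Hale and Verduyn Lunel, 1993). Its standard test case is $\dot x(t)=-ax(t-1)$. Here horizons 2 and 3 yield $a<1$ and $a<3/2$, and the thresholds increase to the true limit $\pi/2$ (Barnea, 1969; Krisztin, 1991). Humphries and Magpantay (2015) carry the method over to state-dependent delays. Gielen et al. (2013) give necessary and sufficient Razumikhin-type conditions in discrete time, and Bajodek et al. (2022) prove a converse theorem for a hierarchy of Lyapunov–Krasovskii conditions. The usual converse argument bounds the horizon by a multiple of the inverse decay rate. We are not aware of earlier sharp rates for the thresholds or for the shortest horizon.

In summary, we find the rate at which the classical thresholds approach $\pi/2$, including the constant in its base. It is faster than geometric, so the horizon needed at distance $\varepsilon$ from the boundary is only $o(\log(1/\varepsilon))$. We then show that a second lightly damped mode of generic frequency forces a power law, and we determine its exponent for any number of modes.

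## 2 Model and background

### 2.1 Time-delay systems

Let $\mathcal C_r=\mathcal C([-r,0],\mathbb R)$, and let $\|\cdot\|$ denote the supremum norm on the relevant interval. We assume that $f:\mathcal C_r\to\mathbb R$ is continuously differentiable near $0$, with $f(0)=0$. This includes NDDEs with smooth activations. With $L=Df(0)$, the linearization is $\dot x(t)=Lx_t$, and its *roots* are the zeros of $s-L(e^{s\,\cdot})$.

For $H\geq r$, a *segment* of length $H$ is a continuous function on $[-H,0]$ that solves the equation on $[r-H,0]$. The letters $c,C$ denote positive constants that may change from line to line.

### 2.2 Stability of time-delay systems

**Definition 1.** A *certificate with horizon* $H\ge r$ is a differentiable function $V$ with $c_1x^2\le V(x)\le c_2x^2$, $c_1>0$, together with $q>1$ and $\alpha,\delta>0$, such that every segment of (1) of length $H$ with $\|x\|\le\delta$ satisfies
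$$V(x(s))\le qV(x(0))\ \ \forall s\in[-H,0]\quad\Longrightarrow\quad V'(x(0))f(x_0)\le-\alpha V(x(0)).\tag{2}$$
The infimum of the horizons that admit a certificate is denoted by $H_*$.

A certificate implies local exponential stability (Efimov and Aleksandrov, 2020), and it remains valid when $H$ is increased.

**The sampled loss.** The loss of Schlaginhaufen et al. (2021) checks the premise of (2) only at the lags $\tau_V,\dots,K_V\tau_V$. The full premise implies the sampled one. Hence, if $r\le K_V\tau_V<H_*$, their loss is positive along trajectories with arbitrarily small initial histories, for every choice of network, $q$ and $\alpha$. Our lower bounds therefore apply to this loss. Our upper bounds concern the continuous condition (2).

**Reduction to linear segments.** Let $\kappa(H)$ be the supremum of $|x(0)|$ over all segments of the linearization with length $H$ and $\|x\|\le1$. The following lemma is proved in Appendix A.1.

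**Lemma 1.** *Let $H\ge r$.*

*(i) If $\kappa(H)<1$, then $V(x)=x^2$ gives a certificate with horizon $H$.*

*(ii) Suppose that, for some $h>0$, the linearization has a segment on $[-H-h,0]$ with $|x|<x(0)$ on $[-H-h,-h]$ and $x>-x(0)$ on $[-h,0]$. Then there is no certificate with horizon $H$.*

If the linearization satisfies $|x(t)|\le Me^{-\gamma t}\|x_0\|$, part (i) gives the usual converse bound
$$H_*\le r+\gamma^{-1}\log M.\tag{3}$$

## 3 The shortest horizon

**A single delay.** Define
$$\Gamma=\frac{e\pi^2}{8},\qquad \varepsilon_N(b)=\left(\frac{b}{N\log N}\right)^{N/2}.$$

**Theorem 1.** *Let $0<b_-<\Gamma<b_+$. There are $\varepsilon_0>0$ and $N_0$ with the following property. Suppose that $r=1$ and that (1) has the linearization $\dot x(t)=-ax(t-1)$, where $a=\pi/2-\varepsilon$ and $0<\varepsilon<\varepsilon_0$. Let $N\ge N_0$ be an integer.*

*(i) If $\varepsilon\le\varepsilon_N(b_-)$, there is no certificate with horizon $N$.*

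*(ii) If $\varepsilon\ge\varepsilon_N(b_+)$, then $V(x)=x^2$ gives a certificate with horizon $N$.*

*In particular, the supremum $a_N$ of the gains $a<\pi/2$ certified with horizon $N$ satisfies $\pi/2-a_N=\varepsilon_N(\Gamma+o(1))$. As $\varepsilon\to0$,*
$$H_*\sim\frac{2\log(1/\varepsilon)}{\log\log(1/\varepsilon)}.$$

The proof is in Appendices A.2 and A.3. The slowest mode is close to $\cos(\pi t/2)$, and its past peaks exceed the present one by only $O(N\varepsilon)$. To defeat a certificate, we must add a small solution that lowers all of these peaks at once. Since $x(-2k)=a^{-2k}x^{(2k)}(0)$, this prescribes alternating signs for the even derivatives at $0$. A Gaussian has these signs, and one of width about $(\log N)^{-1/2}$ can be completed to a solution without disturbing them.

For the upper bound we construct a weighted average of the past peaks, with positive weights, that almost annihilates all other modes. The two constructions give the same constant $\Gamma$.

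**Several slow modes.** With more than one frequency, past peaks come close to the present one only when the phases realign. We call $\omega\in(0,\infty)^d$ *Diophantine with exponent* $\nu\ge d-1$ if
$$|k\cdot\omega|\ge c|k|^{-\nu}\qquad\forall k\in\mathbb Z^d\setminus\{0\}.\tag{4}$$
Almost every $\omega$ satisfies (4) for every $\nu>d-1$. A basis of a real number field of degree $d$ satisfies it with $\nu=d-1$.

**Theorem 2.** *Let $d\ge2$, let $\omega$ satisfy (4), and fix $C_0>0$. For small $\gamma>0$, suppose that the linearization $L_\gamma$ of (1) has roots $\lambda_1,\dots,\lambda_d$ with $\operatorname{Re}\lambda_j\le-\gamma$ and $|\lambda_j-i\omega_j|\le C_0\gamma$.*

*(i) With $c$ depending only on $\omega,\nu,C_0$, we have $H_*\ge c\gamma^{-(d-1)/(2\nu+3-d)}$.*

*(ii) Suppose in addition that $r$ is fixed and $L_\gamma\to L_0$ in norm, where $\pm i\omega_j$ are simple roots of $L_0$ and all its other roots have negative real part. Then $H_*\le C\gamma^{-\nu/(\nu+2)}$.*

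*Under the assumptions of (ii), $H_*$ is therefore of exact order $\gamma^{-(d-1)/(d+1)}$ if $\nu=d-1$, and $H_*=\gamma^{-(d-1)/(d+1)+o(1)}$ for almost every $\omega$.*

We prove this in Appendix A.4. Within time $H$ the phases realign up to an error $H^{-1/(d-1)}$. The resulting loss in height is quadratic in this error, and it has to be outweighed by the backward growth $\gamma H$.

**Choice of the horizon.** For one delayed feedback term, the horizon can thus be far shorter than (3) suggests. For several lightly damped modes it can still be much shorter than $1/\gamma$, but no choice of $V$ avoids a power of $1/\gamma$ at typical frequencies.

## 4 Examples

**Delayed feedback control.** The integrator $\dot x(t)=u(t-\tau)$ with feedback $u=-kx$ falls under Theorem 1 after rescaling time, with $a=k\tau$. A horizon of $N$ delays certifies gains up to $\pi/(2\tau)-\varepsilon_N(\Gamma+o(1))/\tau$, and no further. The same asymptotics govern local certificates for Wright's equation $\dot x(t)=-a(e^{x(t-1)}-1)$.

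**Partially observed oscillators.** Consider
$$\ddot z_j+2\gamma\dot z_j+\omega_j^2z_j=0,\qquad x=z_1+\dots+z_d.$$
Suppose that a model (1) has all small outputs $x$ among its solutions. Letting the amplitude tend to zero shows that $-\gamma\pm i(\omega_j^2-\gamma^2)^{1/2}$ are roots of its linearization. Theorem 2(i) then applies, independently of the architecture and of the number and size of the delays. For $\omega=(1,\sqrt2)$, every such model needs a horizon of at least $c\gamma^{-1/3}$.

A model with distributed delay attains this order. The zeros of $D(s)=s+e^{-s}$ are simple, nonreal and stable. Choose $d$ conjugate pairs $s_l$ among them and put
$$D_\gamma(s)=D(s)\,\frac{\prod_{j=1}^d(s^2+2\gamma s+\omega_j^2)}{\prod_{l=1}^{2d}(s-s_l)}.$$
Expand the quotient in partial fractions and use
$$\frac{D(s)}{s-s_l}=1-\int_0^1e^{-s_l(1-u)}e^{-su}\,du.$$
This gives $D_\gamma(s)=s-L_\gamma(e^{s\,\cdot})$ for real functionals $L_\gamma$ on $\mathcal C_1$ that satisfy the assumptions of Theorem 2(ii).

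**Critical damping.** The factor $1/\gamma$ in (3) cannot be removed in general. If $-\gamma$ is a double root, then $(1+\gamma t)e^{-\gamma t}$ solves the linearization and increases from $0$ to $1$ on $[-1/\gamma,0]$. Lemma 1(ii) gives $H_*\ge1/\gamma$. A stable example is $\dot x(t)=(1-\gamma)x(t)-e^{-\gamma}x(t-1)$.

## 5 Conclusion

We determined the shortest Razumikhin horizon near the stability boundary for the single-delay feedback equation, and its exponent for scalar equations with several generic slow frequencies and a spectral gap. The lower bounds cannot be overcome by learning a better Lyapunov function. They concern all small initial histories, so a loss may still vanish on a particular training set. We leave open the corresponding rates for vector-valued states.

## References

M. Abramowitz and I. Stegun. *Handbook of Mathematical Functions*. 1964.

N. Anderson, E. Saff, and R. Varga. An extension of the Eneström–Kakeya theorem and its sharpness. *SIAM J. Math. Anal.* 12, 1981.

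M. Bajodek, A. Seuret, and F. Gouaisbaut. On the necessity of sufficient LMI conditions for time-delay systems arising from Legendre approximation. arXiv:2207.08423, 2022.

D. Barnea. A method and new results for stability and instability of autonomous functional differential equations. *SIAM J. Appl. Math.* 17, 1969.

J. Bourgain, F. Golse, and B. Wennberg. On the distribution of free path lengths for the periodic Lorentz gas. *Comm. Math. Phys.* 190, 1998.

D. Efimov and A. Aleksandrov. On estimation of rates of convergence in Lyapunov–Razumikhin approach. *Automatica* 116, 2020.

R. Gielen, M. Lazar, and S. Raković. Necessary and sufficient Razumikhin-type conditions for stability of delay difference equations. *IEEE Trans. Automat. Control* 58, 2013.

J. Hale and S. Verduyn Lunel. *Introduction to Functional Differential Equations*. Springer, 1993.

G. Hardy, J. Littlewood, and G. Pólya. *Inequalities*. Cambridge University Press, 1952.

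A. Humphries and F. Magpantay. Lyapunov–Razumikhin techniques for state-dependent delay differential equations. arXiv:1507.00141, 2015.

T. Krisztin. On stability properties for one-dimensional functional differential equations. *Funkcial. Ekvac.* 34, 1991.

J. Pitman. Probabilistic bounds on the coefficients of polynomials with only real zeros. *J. Combin. Theory Ser. A* 77, 1997.

B. Razumikhin. On the stability of systems with a delay. *Prikl. Mat. Mekh.* 20, 1956.

A. Schlaginhaufen, P. Wenk, A. Krause, and F. Dörfler. Learning stable deep dynamics models for partially observed or delayed dynamical systems. *NeurIPS*, 2021. arXiv:2110.14296.

J. Zhou, Y. Wang, and K. Yang. Neural vector Lyapunov–Razumikhin certificates for delayed interconnected systems. arXiv:2604.00774, 2026.

## A Proofs

### A.1 Proof of Lemma 1

By Grönwall's inequality, the solutions of (1) and of its linearization with the same history $\psi$ differ by $o(\|\psi\|)$ on any fixed interval.

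(i) Fix $\kappa'\in(\kappa(H),1)$. All sufficiently small segments of (1) satisfy $|x(0)|\le\kappa'\|x\|$. If $1<q<\kappa'^{-2}$, the premise of (2) then holds only for $x=0$, where the conclusion is trivial.

(ii) Suppose a certificate exists. Let $x^\sigma$ solve (1) with the initial history of $\sigma x$, so that $x^\sigma/\sigma\to x$ uniformly as $\sigma\to0$. For small $\sigma\ne0$, the maximum of $|x^\sigma|$ is attained only at times $t>-h$ at which $x^\sigma$ has the sign of $\sigma$. The continuous function $\sigma\mapsto\operatorname{sgn}(\sigma)\|x^\sigma\|$ takes all sufficiently small real values.

Let $\xi\neq0$ maximize $V$ on a small interval $[-\delta',\delta']$. Choose $\sigma$ and $t_0>-h$ with $x^\sigma(t_0)=\xi$ and $\|x^\sigma\|=|\xi|$. Then $V(x^\sigma(t))$ is maximal at $t_0$. Hence the premise of (2) holds on $[t_0-H,t_0]$, while the left derivative of $V(x^\sigma(t))$ at $t_0$ is nonnegative. This is a contradiction. $\square$

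### A.2 Proof of Theorem 1(i)

Here and in Appendix A.3, let $\Delta(s)=s+ae^{-s}$ and $1\le a\le\pi/2$. The simple root $i\pi/2$ at $a=\pi/2$ continues to a root $\lambda$ with $d\lambda/da=\lambda/(a(1+\lambda))$. Writing $\gamma=-\operatorname{Re}\lambda$, we have for small $\varepsilon$
$$\lambda=i\pi/2+O(\varepsilon),\qquad\gamma\ge c\varepsilon,\qquad|\lambda|=ae^{\gamma}.\tag{5}$$

Fix $1<\beta<\Gamma/b_-$ and set
$$\Omega^2=2\beta\log N,\qquad\phi(t)=e^{-\Omega^2t^2/2},\qquad M_j=(\Omega/a)^j\sqrt{j!}\,(j+1)^{-1/4}.$$
Then $M_0=1$ and $\Omega/2\le M_{j+1}/M_j\le\Omega\sqrt{j+1}$. All limits in this subsection are for $N\to\infty$. By Stirling's formula and the assumption on $\varepsilon$,
$$\varepsilon M_{N+3}\le(\beta b_-/\Gamma+o(1))^{N/2}\le N^{-7}.\tag{6}$$

**Derivatives of the Gaussian.** We claim that
$$a^{-j}|\phi^{(j)}(t)|\le CM_j(1+\Omega|t|)^{1/2}e^{-\Omega^2t^2/4},\qquad(-1)^ka^{-2k}\phi^{(2k)}(0)\ge cM_{2k}.\tag{7}$$
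The second inequality follows from $(-1)^k\phi^{(2k)}(0)=\Omega^{2k}(2k-1)!!$.

For the first, write $\phi^{(j)}(t)=(-\Omega)^jh_j(\Omega t)e^{-\Omega^2t^2/4}$, with the Hermite function $h_j(u)=He_j(u)e^{-u^2/4}$. It solves $h_j''+(j+\frac12-\frac{u^2}4)h_j=0$. Thus $h_j'^2+(j+\frac12-\frac{u^2}4)h_j^2$ is nonincreasing in $|u|$, and its value at $0$ is at most $Cj!\sqrt{j+1}$. This gives $h_j(u)^2\le Cj!/\sqrt{j+1}$ for $u^2\le j+1$. For $u^2>j+1$, the claim follows from Cramér's inequality $|h_j|\le1.09\sqrt{j!}$ (Abramowitz and Stegun, 1964, 22.14.17).

**A solution with alternating values.** For $j<0$, let $\phi^{(j)}$ be the $|j|$-fold integral of $\phi$ from $-\infty$. Define
$$y(t)=\sum_{j\in\mathbb Z}(-a)^{-j}\phi^{(j)}(t+j).$$
For $i\ge1$, the inequality $v^{i-1}/(i-1)!\le e^v$, $v\geq 0$, gives
$$0\le\phi^{(-i)}(t-i)\le e^{t-i}\int_{\mathbb R} e^{-u}\phi(u)\,du\le Ce^{t-i}/\Omega.$$
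Since $a<e$, the terms with $j<0$ contribute $O(1/\Omega)$ for $t\le1$. Together with (7), this shows that the series converges locally uniformly. Termwise differentiation produces the series of $-ay(t-1)$, so $\dot y(t)=-ay(t-1)$.

Let $0\le n\le N+3$ be an integer and $t\in[-n,1]$. By (7), the terms with $j>n$ contribute at most
$$CM_n\sum_{i\ge1}\big(\Omega\sqrt{n+i}\big)^i(1+\Omega i)^{1/2}N^{-\beta i^2/2}=o(M_n),$$
because $\Omega\sqrt{n+i}\,N^{-\beta i/2}\le C\Omega N^{(1-\beta)/2}$ for all $i\ge1$. The terms with $0\le j<n$ contribute $O(M_n/\Omega)$. Hence, uniformly in $n$,
$$\max_{[-n,1]}|y|\le CM_n,\qquad y(-n)=(-a)^{-n}\phi^{(n)}(0)+o(M_n).\tag{8}$$

Put $Y_k=(-1)^ky(-2k)$ and $I_k=[-2k-1,-2k+1]$. By (7) and (8), $Y_0=1+o(1)$. For large $N$ and $1\le k\le\lceil N/2\rceil$, they also give
$$Y_k\ge cM_{2k}\ge\max(1,2Y_0),\qquad\max_{I_k}|\dot y|\le CM_{2k+2}\le N^2Y_k.\tag{9}$$

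**Lowering the past peaks.** Let $\delta=N^2\varepsilon$ and consider the solution
$$x(t)=\operatorname{Re}e^{\lambda t}-\delta y(t).$$
By (6) and (8), $\delta|y|\le N^{-4}$ on $[-N-3,1]$. By (5), $\operatorname{Re}e^{\lambda t}=\cos(\pi t/2)+O(N\varepsilon)$ on the same interval.

For $|u|\le1$ we have $0\le\cos(\pi u/2)\le1-u^2$. So for $1\le k\le\lceil N/2\rceil$,
$$\begin{aligned}(-1)^kx(-2k+u)&\le1-u^2+CN\varepsilon-\delta Y_k+\delta N^2Y_k|u|\\&\le1+CN\varepsilon-\delta Y_k+\tfrac14\delta^2N^4Y_k^2\\&\le1+CN\varepsilon-\tfrac34\delta Y_k\\&<1-\delta Y_0=x(0).\end{aligned}$$
The second line maximizes over $u$, and the third uses $\delta Y_k\le N^{-4}$. The last uses (9) and $\delta=N^2\varepsilon$.

Moreover, $(-1)^kx\ge-o(1)$ on $I_k$, also for $k=0$, while $x(0)=1-o(1)$. Thus $|x|<x(0)$ on $[-N-1,-1]$ and $x>-x(0)$ on $[-1,0]$. Lemma 1(ii) with $h=1$ concludes the proof. $\square$

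### A.3 Proof of Theorem 1(ii)

We first construct the weights for the past peaks. The next lemma is a version for entire functions of the sharpness of the Eneström–Kakeya bound (Anderson et al., 1981).

**Lemma 2.** *Let $P(w)=\sum p_kw^k$ be a real entire function that is positive on $[0,\infty)$ and has no zeros in $|w|\le1$. Assume that $p_k>0$ for large $k$ and $p_{k+1}/p_k\to0$. Then there are a real polynomial $Q$ with positive leading coefficient and $\theta<1$ such that the coefficients of $PQ$ satisfy $0<\tilde p_k\le\theta\tilde p_{k-1}$ for all $k\ge1$.*

*Proof.* Taylor polynomials of $P$ of high degree are positive on $[0,\infty)$. Indeed, on this ray they eventually increase with the degree, one of them is positive outside a compact interval, and they converge uniformly on that interval.

By the theorem of Poincaré and Pólya (Hardy et al., 1952, Theorem 56), a polynomial that is positive on $[0,\infty)$ has only positive coefficients after multiplication by a high power of $2+w$. Apply this to such a Taylor polynomial. The same multiplication makes all coefficients of $P$ positive and preserves the hypotheses. We may thus assume $p_k>0$ for all $k$.

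Choose $1<\rho<\rho_1$ such that $P$ has no zeros in $|w|\le\rho_1$, and write $1/P=\sum c_jw^j$. Then $|c_j|\le C\rho_1^{-j}$ and $p_{i+j}\le C\rho_1^{-j}p_i$ for all $i,j\ge0$.

Let $Q$ be the Taylor polynomial of degree $l$ of $1/((1-w/\rho)P(w))$. Its leading coefficient is $Q_l=\rho^{-l}\sum_{j\le l}c_j\rho^j\sim\rho^{-l}/P(\rho)$. We have
$$(1-w/\rho)PQ=1+\sum_{i\ge0}e_iw^{l+1+i},$$
where
$$e_i=\sum_{j\le l}c_jp_{l+1+i-j}-\frac{Q_lp_i}\rho\le p_i\Big(C(l+1)\rho_1^{-l-1}-\frac{Q_l}\rho\Big).$$
For large $l$, all $e_i$ are negative. So $\rho^k\tilde p_k$ is nonincreasing and eventually strictly decreasing. It tends to $0$ because $PQ$ is entire. The claim follows with $\theta=1/\rho$. $\square$

**Removing the slow mode.** Let
$$\Lambda(s)=(s-\lambda)(s-\bar\lambda)=s^2+2\gamma s+a^2e^{2\gamma}.$$
With $w=-s^2/a^2$ and $w_1=-\lambda^2/a^2$, define the real entire function
$$F_a(w)=\frac{\Delta(s)\Delta(-s)}{\Lambda(s)\Lambda(-s)}=\frac{1+w-2\sqrt w\sin(a\sqrt w)}{a^2(w-w_1)(w-\bar w_1)}.$$
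Its Taylor coefficients are continuous in $a$. Uniformly for $a$ near $\pi/2$ and $|w|\ge4$,
$$a^2wF_a(w)=1+O\big(|w|^{-1/2}e^{a|\operatorname{Im}\sqrt w|}\big).\tag{10}$$

At $a=\pi/2$, a root of $\Delta$ has $\operatorname{Re}s\ge0$ exactly when $|s|\le\pi/2$. In that case $\operatorname{Re}s=-ae^{-\operatorname{Re}s}\cos(\operatorname{Im}s)\le0$, which forces $s=\pm i\pi/2$. These simple roots have been divided out. Therefore $F_{\pi/2}$ has no zeros in $|w|\le1$ and is positive on $[0,\infty)$.

**Making the coefficients positive.** Fix $\eta$ with $2e/b_+<\eta<16/\pi^2$. This is possible since $2e/\Gamma=16/\pi^2$. Let $\rho_i=\eta\, i\log^2i$, take $i_0$ with $\rho_{i_0}>1$, and put
$$G(w)=\prod_{i\ge i_0}(1+w/\rho_i)=\sum_kg_kw^k.$$

**Lemma 3.** *There are radii $R_k\sim\eta k\log k$ with $\log G(R_k)\sim k$. Moreover, $g_{k+1}/g_k\to0$, and the coefficient of $w^{k-1}$ in $F_aG$ is $a^{-2}g_k(1+o(1))$, uniformly for $a\le\pi/2$ near $\pi/2$.*

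*Proof.* We use the probabilistic form of the saddle point method (see Pitman, 1997). For $R>0$, let $S$ be a sum of independent Bernoulli variables with means $R/(R+\rho_i)$. Then $\Pr(S=k)=g_kR^k/G(R)$. Its mean $\mu$ and variance $\sigma^2$ satisfy
$$\mu\sim\sigma^2\sim\log G(R)\sim\frac R{\eta\log R}\qquad(R\to\infty).$$
To see this, split each of the three sums at $i=R$. For $i>R$ the summands are uniformly asymptotic to $R/\rho_i$, which gives the stated value. For $i\le R$ they are at most $\log(1+R/\rho_i)$, and these terms add up to $O(R\log\log R/\log^2R)$.

Define $R_k$ by $\mu=k$, which proves the first assertion, and take $R=R_k$. Multiplying the bounds for the individual factors gives
$$|G(Re^{i\varphi})|\le G(R)e^{-2\sigma^2u^2},\qquad u=|\sin(\varphi/2)|.\tag{11}$$
Fourier inversion, the central limit theorem and dominated convergence using (11) show that $\Pr(S=k)$ and $\Pr(S=k+1)$ are both asymptotic to $(2\pi k)^{-1/2}$. Hence $g_{k+1}/g_k\sim1/R_k\to0$.

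Now apply Cauchy's formula on $|w|=R$. By (10) and (11), the coefficient of $w^k$ in $a^2wF_aG$ differs from $g_k$ by at most
$$C\,\frac{G(R)}{R^{k+1/2}}\int_{-\pi}^{\pi}e^{a\sqrt Ru-2\sigma^2u^2}\,d\varphi\le C\,\frac{G(R)}{R^{k+1/2}\sigma}\,e^{a^2R/(8\sigma^2)}\le g_kR^{a^2\eta/8-1/2+o(1)}.$$
In the first inequality we completed the square, whose centre $u=a\sqrt R/(4\sigma^2)$ tends to $0$. The final exponent is negative because $a^2\eta/8\le\pi^2\eta/32<1/2$. $\square$

Lemma 2 applies to $F_{\pi/2}G$ and yields a polynomial $Q$, which we now fix. Write $F_aGQ=\sum p_kw^k$. By Lemma 3, $p_k$ is asymptotic to a positive multiple of $g_{k+1-\deg Q}$, uniformly in $a$. Any finite number of coefficients is continuous in $a$. So, after enlarging $\theta<1$ and shrinking $\varepsilon_0$,
$$p_0\ge c,\qquad0<p_k\le\theta p_{k-1}\quad(k\ge1),\tag{12}$$
for all $0<\varepsilon<\varepsilon_0$. By construction,
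$$E(s):=\Lambda(s)\sum_kp_k\Big(-\frac{s^2}{a^2}\Big)^k=\Delta(s)B(s),\qquad B(s)=\frac{\Delta(-s)}{\Lambda(-s)}\,(GQ)\Big(-\frac{s^2}{a^2}\Big),$$
and $B$ is entire.

Let $x$ be a linear segment of length $N$ with $\|x\|\le1$. On $[j-N,0]$ we have $x^{(j)}(t)=(-a)^jx(t-j)$. Put $m=\lfloor N/2\rfloor-1$. For a power series $A(s)=\sum A_js^j$, define
$$\langle A\rangle=\sum_{j\le2m}A_jx^{(j)}(0).$$
We estimate $\langle E\rangle$ in two ways.

**The differential equation makes $\langle E\rangle$ small.** For $j<2m$ we have $x^{(j+1)}(0)+ax^{(j)}(-1)=0$. Expand $x^{(j)}(-1)$ about $0$ and use $|x^{(2m+1)}|\le a^{2m+1}$ on $[-1,0]$. This gives
$$|\langle s^j\Delta\rangle|\le\frac{Ca^{2m}}{(2m-j)!}.$$
The bound also holds for $j=2m$, where $\langle s^j\Delta\rangle=ax^{(2m)}(0)$.

On $|s|=a\sqrt{R_m}$ we have $|B|\le e^{C\sqrt{R_m}}G(R_m)$. Cauchy's estimates for the coefficients $B_j$ and Lemma 3 yield
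$$|\langle E\rangle|\le Ca^{2m}\sum_{j\le2m}\frac{|B_j|}{(2m-j)!}\le e^{C\sqrt{R_m}}\frac{G(R_m)}{R_m^m}=\varepsilon_N\Big(\frac{2e}\eta+o(1)\Big).\tag{13}$$

**The bound $\|x\|\le1$ controls $\langle E\rangle$ from below.** Set
$$u_k=(-1)^kx(-2k),\qquad v_k=(-1)^k\dot x(-2k),\qquad d_k=1-u_k\ge0.$$
Since $x^{(2k)}(t)=a^{2k}x(t-2k)$, the definition of $E$ gives
$$a^{-2}\langle E\rangle=\sum_{k<m}p_k\big(e^{2\gamma}u_k-u_{k+1}+2\gamma a^{-2}v_k\big)+e^{2\gamma}p_mu_m.$$
For $k<m$, Taylor's formula with $|\ddot x|\le a^2$ gives
$$1\ge(-1)^kx(-2k-1)\ge u_k-v_k-a^2/2,$$
that is, $v_k\ge-d_k-a^2/2$.

Put $\zeta=e^{2\gamma}+2\gamma/a^2$. The $k$-th bracket above is then at least $\gamma+d_{k+1}-\zeta d_k$, and the last term is at least $-\zeta p_md_m$. For small $\varepsilon_0$ we have $\zeta\le\min(2,1/\theta)$. By (12),
$$a^{-2}\langle E\rangle\ge p_0(\gamma-\zeta d_0)+\sum_{k=1}^m(p_{k-1}-\zeta p_k)d_k\ge p_0(\gamma-2d_0).\tag{14}$$

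Finally, $\gamma\ge c\varepsilon\ge c\,\varepsilon_N(b_+)$ and $2e/\eta<b_+$, so the right-hand side of (13) is $o(\gamma)$ as $N\to\infty$. With (14), this gives $1-x(0)=d_0\ge\gamma/4$ for large $N$. The same holds for $-x$. Thus $\kappa(N)\le1-\gamma/4$, and Lemma 1(i) applies.

The formula for $a_N$ follows by letting $b_\pm\to\Gamma$. The formula for $H_*$ follows from $\log(1/\varepsilon_N(b))\sim\frac12N\log N$. $\square$

### A.4 Proof of Theorem 2

**Lower bound.** Fix $h=1/\max_j\omega_j$ and put $\mu=(\nu+2-d)/(d-1)>0$. For $t\ge h$, write $t\omega=\pi p+\xi$ with $p\in\mathbb Z^d$ and $|\xi_j|\le\pi/2$. We claim that $|\xi|\ge ct^{-\mu}$.

This is clear if $p=0$. Otherwise, Siegel's lemma gives a nonzero $k\in\mathbb Z^d$ with $k\cdot p=0$ and $|k|\le C|p|^{1/(d-1)}\le Ct^{1/(d-1)}$. By (4),
$$ct|k|^{-\nu}\le t|k\cdot\omega|=|k\cdot\xi|\le|k||\xi|,$$
which proves the claim.

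The function $x(t)=\sum_j\operatorname{Re}e^{\lambda_jt}$ solves the linearization and has $x(0)=d$. For $0\le t\le1/\gamma$ we have $x(-t)=\sum_j\cos(\omega_jt)+O(\gamma t)$. So $x>0$ on $[-h,0]$ for small $\gamma$. Since $|\cos(\omega_jt)|\le1-\xi_j^2/3$,
$$|x(-t)|\le d-ct^{-2\mu}+C\gamma t<d\qquad\text{for }h\le t\le c'\gamma^{-1/(1+2\mu)},$$
with a small constant $c'>0$. As $1/(1+2\mu)=(d-1)/(2\nu+3-d)$, part (i) follows from Lemma 1(ii) and $H_*\geq r$.

**Upper bound.** We use two known facts.

First, under (4), every piece of length $T\geq 1$ of an orbit of the flow $t\mapsto t\omega$ is $CT^{-1/\nu}$-dense in $(\mathbb R/2\pi\mathbb Z)^d$ (Bourgain et al., 1998, Theorem D).

Second, every solution of the linearization with history $\psi$ is a combination of the modes $e^{\lambda_jt}$ and their conjugates, plus a remainder bounded by $Ce^{-ct}\|\psi\|$ (Hale and Verduyn Lunel, 1993, Chapter 7). The constants are uniform for small $\gamma$. Indeed, the solution operator at a fixed time depends on $L_\gamma$ continuously in norm, so the splitting of its spectrum at $\gamma=0$ persists.

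Let $H=C_1\gamma^{-\nu/(\nu+2)}$, and let $x$ be a linear segment of length $H$ with $\|x\|\le1$. On $[-H/2,0]$,
$$x(t)=\sum_j\operatorname{Re}(c_je^{\lambda_jt})+O(e^{-cH}).$$
Put $S=\sum_j|c_j|$. Choose $t\in[H/4,H/2]$ such that every $\arg c_j-\omega_jt$ lies within $CH^{-1/\nu}$ of $2\pi\mathbb Z$. Replacing $\omega_j$ by $\operatorname{Im}\lambda_j$ changes these phases by $O(\gamma H)$, and $\gamma H\to0$. Since $|e^{-\lambda_jt}|\ge1+\gamma H/4$,
$$1\ge x(-t)\ge S\Big(1+\frac{\gamma H}4\Big)\big(1-CH^{-2/\nu}-C\gamma^2H^2\big)-Ce^{-cH}.$$

Now $H^{-2/\nu}=C_1^{-1-2/\nu}\gamma H$. For a large fixed $C_1$ and small $\gamma$, it follows that $S(1+\gamma H/8)\le1+Ce^{-cH}$. Because $e^{-cH}=o(\gamma)$,
$$|x(0)|\le S+Ce^{-cH}\le1-\gamma H/16.$$
Thus $\kappa(H)<1$, and Lemma 1(i) proves (ii). Both exponents equal $(d-1)/(d+1)$ at $\nu=d-1$ and are continuous in $\nu$, which gives the final assertion. $\square$
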